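# Sharp worst-case bounds for reaching substationary points with a nonmonotone trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region SQP algorithm of Chen and Zhang is meant to optimize the objective even when the constraints are inconsistent, yet the weight of the objective in its merit function may tend to zero. We ask how many iterations it needs to reach a point that is, within ε, both stationary for the infeasibility and substationary. No lower bound on the weight or on the radius is assumed.

Suppose that the data are smooth, that iterates, multipliers and model Hessians are bounded, that a constant rank condition holds, and that the multiplier updates obey a safeguard which is automatic for regular constraints. Then $O(\varepsilon^{-4})$ iterations suffice. If the constraints are also analytic, one extra term in the penalty rule lowers this to $O(\varepsilon^{-2}\log(1/\varepsilon))$. The logarithm disappears if the memory is suitably restarted, or if a large enough constant is subtracted from the objective.

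The bounds are proved for a wider class of problems, defined by quantitative assumptions. In that class all three are attained, with zero multiplier estimates, by problems with two variables and one regular constraint. For the modified rule, therefore, an additive constant in the objective changes the order of the worst case.

**MSC:** 65K05; 90C30; 90C60

**Keywords:** Trust-region method; Nonmonotone; Substationary point; Infeasible problem; Worst-case complexity

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$, bounds may be infinite, and the feasible set may be empty. Put $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, $\varphi=\frac12\|c\|^2$ and $\ell(x,\lambda)=f(x)+\lambda^Tc(x)$. The norm is Euclidean, $N_{\mathcal X}$ is the normal cone, and $f_k$ stands for $f(x_k)$, and so on.

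**Definition 1.1** (see [9,14]). A point $x\in\mathcal X$ is *$\varphi$-stationary* if $-A(x)c(x)\in N_{\mathcal X}(x)$. It is *substationary* if $-g(x)-A(x)\lambda\in N_{\mathcal X}(x)$ for some $\lambda$.

A substationary point is thus a KKT point of the problem whose constraints are shifted to pass through it. To measure the two properties, let $v(x)$ minimize

$$\Phi(v)=\tfrac12\|c(x)+A(x)^Tv\|^2+\tfrac12\|v\|^2\quad\text{subject to } x+v\in\mathcal X,$$

and set

$$\omega(x)=\|v(x)\|,\qquad \chi(x)=\max\{-g(x)^Tw\mid A(x)^Tw=0,\ x+v(x)+w\in\mathcal X,\ \|w\|\le1\}.$$

**Definition 1.2.** A point $x\in\mathcal X$ is an *$\varepsilon$-point* if $\omega(x)\le\varepsilon$ and $\chi(x)\le\varepsilon$.

The $0$-points are exactly the points that are both $\varphi$-stationary and substationary. Without bounds, $\omega=\|(I+AA^T)^{-1}\nabla\varphi\|$ and $\chi=\min_\lambda\|g+A\lambda\|$.

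Chen and Zhang [9] seek such points with the merit function of Gomes, Maciel and Martínez [14],

$$P(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\tag{1.2}$$

combined with the nonmonotone acceptance test of Toint [18]. They obtain a substationary limit point under a constant rank condition, a positive lower bound on the radii, and an assumption on the decrease of infeasibility. They give no rate. The difficulty is that $\theta$ may tend to zero, so that the merit function hardly sees the objective.

Existing complexity results for SQP and exact penalty methods mostly exclude this behaviour. Cartis, Gould and Toint [8] obtain $O(\varepsilon^{-2})$ when the penalty parameter is bounded, and a weaker bound otherwise. Curtis, O'Neill and Robinson [10] obtain $O(\varepsilon^{-2})$ for Jacobians of uniformly full rank. For rank-deficient Jacobians, the analyses in [1,2,17] control the objective only when its weight stays away from zero. Quadratic penalty methods under a Polyak–Łojasiewicz condition are treated in [15]. Optimality at infeasible points is studied qualitatively in [3,11,13], and a related pair of criticality measures is bounded, without a rank condition, in [6].

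We determine the worst-case number of iterations needed to reach an $\varepsilon$-point, feasible or not, with no assumption on the weights $\theta_k$. Under (AS1)–(AS5) of Section 3 the answer is as follows, where $M$ is the memory length.

| Penalty rule | Memory | Iterations |
|---|---|---|
| as in [9] | any $M$ | $\Theta(\varepsilon^{-4})$ |
| strengthened | $M\ge1$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| strengthened | $M=0$, or restarted, or any $M$ with $\ell_k-\varphi_k\le-h_0<0$ | $\Theta(\varepsilon^{-2})$ |

The last line is the order of steepest descent without constraints [7]. To our knowledge, it has not been obtained before for substationarity in an SQP method whose objective weight may vanish.

The logarithm comes from the way [9] joins its two ingredients. The memory stores merit values computed with earlier weights. When $\ell>\varphi$, each substantial reduction of $\theta$ turns these values into permission to increase the objective by a fixed amount.

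Section 2 states the algorithm. Section 3 proves the upper bounds, Section 4 gives the matching examples, and Section 5 discusses their scope.

## 2. Description of the algorithm

At $x_k$, for a trial radius $\Delta$, the normal step $v_k(\Delta)$ solves

$$\min\Phi_k(v)\quad\text{s.t.}\quad x_k+v\in\mathcal X,\quad\|v\|_\infty\le0.8\Delta.\tag{2.1}$$

The trial step $d$ solves

$$\min\Psi_k(d)=\nabla_x\ell(x_k,\lambda_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=A_k^Tv_k(\Delta),\quad x_k+d\in\mathcal X,\quad\|d\|_\infty\le\Delta,\tag{2.2}$$

where $B_k$ is symmetric. Let $\delta\lambda$ be a trial change of the multiplier, and define

$$r=c_k+A_k^Td,\qquad V_k(\Delta)=\varphi_k-\tfrac12\|r\|^2,$$
$$T=\Psi_k(v_k(\Delta))-\Psi_k(d)\ge0,\qquad U=\Psi_k(v_k(\Delta))+r^T\delta\lambda.$$

Here $T$ is the tangential decrease, and $U$ is the predicted increase of $\ell$ caused by the normal step and the multiplier change. The actual and predicted reductions are

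$$\mathrm{ared}=P(x_k,\lambda_k,\theta)-P(x_k+d,\lambda_k+\delta\lambda,\theta),\qquad \mathrm{pred}=\theta(T-U)+(1-\theta)V_k(\Delta).$$

For a fixed $\tau\in\{0,1\}$, we require

$$\mathrm{pred}\ge\tfrac12V_k(\Delta)+\tfrac\tau2\theta T,\quad\text{that is,}\quad\theta\big[V_k(\Delta)+U-(1-\tfrac\tau2)T\big]\le\tfrac12V_k(\Delta).\tag{2.3}$$

Let $\theta^{\sup}$ be the largest $\theta\in[0,1]$ satisfying (2.3). The case $\tau=0$ is the rule of [9,14], which is of the type used in [12]. The case $\tau=1$ is the *strengthened rule*. Reserving part of the tangential decrease in this way is familiar from line-search SQP methods with exact penalty functions [1,5].

Write $P_j=P(x_j,\lambda_j,\theta_j)$, and let $i(k)$ maximize $P_j$ over $\max\{0,k-M\}\le j\le k$. Quantities with index $k$ are evaluated at the current trial. The acceptance ratios are

$$\rho_1=\frac{P_{i(k)}-P(x_k+d,\lambda_k+\delta\lambda,\theta)}{\sum_{j=i(k)}^k\mathrm{pred}_j},\qquad\rho_2=\frac{\mathrm{ared}}{\mathrm{pred}}.$$

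**Algorithm 2.1.**

*Step 0.* Choose $x_0\in\mathcal X$, $\lambda_0$, $B_0$, $\Delta_{\min}>0$, $\eta_1,\eta_2\in(0,1)$, an integer $M\ge0$, and $N\ge0$. Put $\nu_k=N/(k+1)^{1.1}$, $\sigma_{-1}=1$ and $k=0$.

*Step 1.* Stop if $x_k$ is an $\varepsilon$-point. Otherwise set $\Delta=\Delta_{\min}$ and $\theta=(1+\nu_k)\sigma_{k-1}$.

*Step 2.* Solve (2.1) and (2.2), and choose $\delta\lambda$.

*Step 3.* Replace $\theta$ by $\min\{\theta,\theta^{\sup}\}$.

*Step 4.* If $\max\{\rho_1,\rho_2\}<\eta_1$, replace $\Delta$ by $\eta_2\Delta$ and return to Step 2.

*Step 5.* Set $x_{k+1}=x_k+d$, $\lambda_{k+1}=\lambda_k+\delta\lambda$, $\theta_k=\theta$, $\mathrm{pred}_k=\mathrm{pred}$ and $\sigma_k=\min\{\sigma_{k-1},\theta_k\}$. Choose $B_{k+1}$, increase $k$, and return to Step 1.

**Remark.** For $\tau=0$ this is the algorithm of [9] with our stopping test. Its counter $M_k$ never falls below $M$ and has been omitted. The *restarted* variant takes the maximum defining $i(k)$ only over those $j$ with $\sigma_j=\min\{\sigma_{k-1},\theta\}$, together with $j=k$. In all variants $\sigma_k$ is nonincreasing and

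$$\sigma_k\le\theta_k\le(1+\nu_k)\sigma_k.\tag{2.4}$$

## 3. Worst-case complexity

Let $0<\varepsilon\le1$, and let $K(\varepsilon)\le\infty$ be the index at which the algorithm stops. We assume that there is a constant $L\ge1$ with the following properties.

**(AS1)** $f$ and $c$ are $C^2$ on $\mathcal X$, and $|f_k|,\|c_k\|\le L$. Their first and second derivatives are bounded by $L$ at all points of $\mathcal X$ within $\ell_\infty$-distance $\Delta_{\min}$ of an iterate.

**(AS2)** $\|B_k\|$, $\|\lambda_k\|$ and $\|\lambda_k+\delta\lambda\|$ are at most $L$ at every trial.

**(AS3)** $r^T\delta\lambda\le L\omega_k$ at every trial.

**(AS4)** If $x_k+d\in\mathcal X$, $\|d\|_\infty\le\Delta_{\min}$ and $A_k^Td=A_k^Tv(x_k)$, then
$$\varphi(x_k+d)-\tfrac12\|c_k+A_k^Td\|^2\le L(\omega_k^2+\|d\|^4).$$

Assumption (AS3) can always be enforced by shortening $\delta\lambda$. Lemma 3.7 derives (AS4) from a constant rank condition. The letter $C$ denotes positive constants depending only on $n$, $m$, $L$, $\Delta_{\min}$, $\eta_1$, $\eta_2$ and $N$, unless stated otherwise.

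Put $V(x)=\varphi(x)-\frac12\|c(x)+A(x)^Tv(x)\|^2$ and $V_k=V(x_k)$. Strong convexity gives $\Phi_k(0)-\Phi_k(v(x_k))\ge\frac12\omega_k^2$, and the left side equals $V_k-\frac12\omega_k^2$. Comparing $v_k(\Delta)$ with a multiple of $v(x_k)$, we obtain

$$\omega_k^2\le V_k\le L^2,\qquad V_k(\Delta)\ge\tfrac12V_k\min\{1,0.8\Delta/\omega_k\}.\tag{3.1}$$

If $0.8\Delta\ge\omega_k$, then $v_k(\Delta)=v(x_k)$. Hence $\|v_k(\Delta)\|\le\sqrt n\,\omega_k$ for every $\Delta$, and (AS3) gives

$$U\le C\omega_k.\tag{3.2}$$

By Taylor's theorem, $\mathrm{pred}-\mathrm{ared}\le C\theta\|d\|^2+(1-\theta)\big(\varphi(x_k+d)-\frac12\|r\|^2\big)$. Therefore

$$\mathrm{pred}-\mathrm{ared}\le C\Delta^2,\tag{3.3}$$

and, by (AS4),

$$\mathrm{pred}-\mathrm{ared}\le C(\theta\Delta^2+\omega_k^2+\Delta^4)\quad\text{if }0.8\Delta\ge\omega_k.\tag{3.4}$$

A trial with $\mathrm{pred}>0$ is accepted whenever $\mathrm{pred}-\mathrm{ared}\le(1-\eta_1)\mathrm{pred}$.

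**Lemma 3.1.** *If $\omega_k>0$, the inner cycle is finite and $\mathrm{pred}_k\ge V_k/C$. There is a constant $C_0\ge1$ such that every trial satisfies $\theta^{\sup}\ge\sqrt{V_k}/C_0$. In particular,*

$$\sigma_k<\sigma_{k-1}\ \Longrightarrow\ V_k\le C_0^2\sigma_k^2.\tag{3.5}$$

**Proof.** Let $\omega_k>0$. By (2.3) and (3.1), $\mathrm{pred}\ge\frac14\omega_k\min\{\omega_k,0.8\Delta\}$. By (3.3), a trial is accepted once $\Delta\le\omega_k/C$. Since $\omega_k\le L$, all trial radii are at least $\omega_k/C$, after enlarging $C$. Thus $V_k(\Delta)\ge V_k/C$ at every trial, which gives the bound on $\mathrm{pred}_k$. By (2.3) and (3.2),

$$\theta^{\sup}\ge\frac{V_k(\Delta)}{2\big(V_k(\Delta)+C\sqrt{V_k}\big)}\ge\frac{\sqrt{V_k}}{C_0}.$$

If $\omega_k=0$, then $V_k=0$ and this bound is trivial. Finally, if $\sigma_k<\sigma_{k-1}$, then $\sigma_k=\theta_k$ is the value of $\theta^{\sup}$ at some trial. □

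The next lemma shows that the weight cannot fall below a multiple of $\varepsilon^2$ before the algorithm stops. That size is just enough for a tangential step of length proportional to $\varepsilon$ to pay for the term $\Delta^4$ in (3.4).

**Lemma 3.2.** *For every $k<K(\varepsilon)$ the inner cycle is finite, and*

$$\sigma_k\ge\varepsilon^2/C,\qquad\mathrm{pred}_k\ge\varepsilon^4/C.$$

*If $\tau=1$, then also $\mathrm{pred}_k\ge(V_k+\sigma_k\varepsilon^2)/C$.*

**Proof.** We choose a small constant $a\in(0,1/2)$ with $a^2\le\Delta_{\min}$. The constants $C$ used in choosing it do not depend on $a$.

First suppose that $\omega_k\le C_0a^{5/2}\varepsilon$ and $\Delta\ge a^2\varepsilon$. For small $a$ we have $\omega_k\le0.8\Delta$ and $\omega_k<\varepsilon$. As $x_k$ is not an $\varepsilon$-point, $\chi_k>\varepsilon$. Let $w$ attain $\chi_k$ and put $t=0.2a^2\varepsilon$. Then $v(x_k)+tw$ is feasible for (2.2), so for small $a$

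$$T\ge t\big(\chi_k-L\omega_k-\tfrac12Lt\big)\ge a^2\varepsilon^2/10.\tag{3.6}$$

Next suppose that a trial with $a^2\varepsilon\le\Delta\le a^2\varepsilon/\eta_2$ satisfies

$$\theta\ge a^5\varepsilon^2,\qquad\omega_k^2\le C_0^2a^5\theta\varepsilon^2,\qquad\mathrm{pred}\ge\tfrac12\theta T.\tag{3.7}$$

Then (3.6) applies, and $\mathrm{pred}\ge a^2\theta\varepsilon^2/20$. By (3.4),

$$\mathrm{pred}-\mathrm{ared}\le C(a^4+a^5+a^3)\theta\varepsilon^2.$$

For small $a$ the trial is therefore accepted. Consequently, if (3.7) holds at every trial with $\Delta\ge a^2\varepsilon$, then the inner cycle stops at such a radius, and

$$\mathrm{pred}_k\ge a^2\theta_k\varepsilon^2/20.\tag{3.8}$$

We now prove $\sigma_k\ge a^5\varepsilon^2$ by induction, assuming it for $k-1$.

*Case 1: $\omega_k\ge C_0a^5\varepsilon^2$.* Lemma 3.1 and (3.1) give $\theta^{\sup}\ge a^5\varepsilon^2$ at every trial. They also give $\mathrm{pred}_k\ge\omega_k^2/C$, which is at least a constant multiple of $\varepsilon^4$.

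*Case 2: $\omega_k<C_0a^5\varepsilon^2$.* Consider the trials with $\Delta\ge a^2\varepsilon$. For small $a$, (3.2) and (3.6) give $U\le T/2$. Hence $\theta^{\sup}\ge1/2$ and $\mathrm{pred}\ge\theta T/2$. It follows that $\theta\ge\min\{\sigma_{k-1},1/2\}\ge a^5\varepsilon^2$, and (3.7) holds at all these trials. So $\sigma_k\ge a^5\varepsilon^2$, and (3.8) gives $\mathrm{pred}_k\ge a^7\varepsilon^4/20$.

Finally let $\tau=1$. We already know that $\mathrm{pred}_k\ge V_k/C$. If $\omega_k^2>C_0^2a^5\theta_k\varepsilon^2$, this implies the last assertion. Otherwise (3.7) holds at every trial, because trial weights are at least $\theta_k$ and (2.3) gives $\mathrm{pred}\ge\theta T/2$. Then (3.8) applies. □

Put $h_k=\ell(x_k,\lambda_k)-\varphi_k$, so that $P(x_k,\lambda_k,\theta)=\varphi_k+\theta h_k$. Let $H\le C$ bound $|h_k|$.

Fix a finite $K$ with $1\le K\le K(\varepsilon)$, and set $\sigma_K=\sigma_{K-1}$ by convention. Following Toint [18], we trace the acceptances backwards from $K$. This gives indices $0=k_0<\dots<k_S=K$ with $k_{s+1}-k_s\le M+1$ and

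$$\varphi_{k_{s+1}}+\theta_{k_{s+1}-1}h_{k_{s+1}}\le P_{k_s}-\eta_1D_s,\qquad D_s=\sum_{k_s\le j<k_{s+1}}\mathrm{pred}_j.$$

Indeed, take $k_s=k_{s+1}-1$ if that iteration satisfied $\rho_2\ge\eta_1$, and $k_s=i(k_{s+1}-1)$ otherwise.

A subscript $[s]$ will mean $k_s$, and $\sigma^-_s=\sigma_{k_{s+1}-1}$. Thus $\sigma_{[s+1]}\le\sigma^-_s\le\sigma_{[s]}$. By (2.4),

$$\varphi_{[s+1]}+\sigma_s^-h_{[s+1]}\le\varphi_{[s]}+\sigma_{[s]}(h_{[s]}+\xi_s)-\eta_1D_s,\qquad\xi_s=H(\nu_{k_s}+\nu_{k_{s+1}-1}).\tag{3.9}$$

Note that $\sum_s\xi_s\le2H\sum_k\nu_k\le C$.

**Lemma 3.3.** *The numbers $q_s=\varphi_{[s]}+\sigma_{[s]}(h_{[s]}+H)+\sum_{j=s}^{S-1}\sigma_{[j]}\xi_j$ satisfy*

$$q_s-q_{s+1}\ge\eta_1D_s,\qquad0\le q_s-\varphi_{[s]}\le C\sigma_{[s]}.$$

**Proof.** Since $h_{[s+1]}+H\ge0$,

$$\sigma_{[s+1]}(h_{[s+1]}+H)\le\sigma_s^-h_{[s+1]}+\sigma_{[s]}H.$$

Together with (3.9), this is the first assertion. The second follows from the monotonicity of $\sigma_k$. □

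**Theorem 3.4.** *Under (AS1)–(AS4), $K(\varepsilon)\le C\varepsilon^{-4}$ for both values of $\tau$, with $C$ independent of $M$.*

**Proof.** Lemmas 3.2 and 3.3 give $K\varepsilon^4/C\le\sum_{k<K}\mathrm{pred}_k\le q_0/\eta_1\le C$ for every finite $K\le K(\varepsilon)$. □

For the sharper bounds we need an inequality of Łojasiewicz type.

**(AS5)** There are a finite nonempty set $Z\subset\mathbb R$ and $\alpha\in(\frac12,1]$ such that $\operatorname{dist}(\varphi_k,Z)\le LV_k^\alpha$ for all $k$.

In the next two results $\tau=1$, and constants may also depend on $Z$, $\alpha$ and $M$. Fix $\kappa>0$. Call an index $s<S$ *near* if $\operatorname{dist}(\varphi_{[s]},Z)\le\kappa\sigma_{[s]}$, and *far* otherwise.

**Lemma 3.5.** *With $C$ depending also on $\kappa$, there are at most $C\varepsilon^{-2}$ far indices. For each integer $i\ge0$, there are at most $C\varepsilon^{-2}$ near indices with $2^{-i-1}<\sigma_{[s]}\le2^{-i}$.*

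**Proof.** By Lemmas 3.2 and 3.3,

$$q_s-q_{s+1}\ge(V_{[s]}+\sigma_{[s]}\varepsilon^2)/C.$$

For the near indices in question, $q_s$ lies within $C2^{-i}$ of $Z$ and decreases by at least $2^{-i}\varepsilon^2/C$. Since $q_s$ is monotone, there are at most $C\varepsilon^{-2}$ of them.

Now consider the far indices with $2^{-i-1}<\operatorname{dist}(\varphi_{[s]},Z)\le2^{-i}$, for an integer $i$. Such indices exist only if $\varepsilon^2/C\le2^{-i}\le C$. Again $q_s$ lies within $C2^{-i}$ of $Z$. By (AS5) and the boundedness of $V_k$, we have $V_{[s]}\ge4^{-i}/C$. There are therefore at most $C2^i$ such indices. Summing over $i$ gives $C\varepsilon^{-2}$. □

**Theorem 3.6.** *Let $\tau=1$ and assume (AS1)–(AS5). Then*

$$K(\varepsilon)\le C\varepsilon^{-2}\big(1+\log(1/\varepsilon)\big).$$

*Moreover, $K(\varepsilon)\le C\varepsilon^{-2}$ in each of the following cases:*

*(i) $M=0$, or the restarted variant is used;*

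*(ii) $h_k\le-h_0<0$ for all $k$, in which case $C$ depends also on $h_0$.*

**Proof.** We have $K\le(M+1)S$ and $\varepsilon^2/C\le\sigma_{[s]}\le1$. The first bound follows from Lemma 3.5 with $\kappa=1$.

For the second, take $\kappa=1$ in case (i) and $\kappa=h_0/2$ in case (ii). Let $\bar\sigma>0$ and $\bar k$ be constants to be chosen. By Lemma 3.5, we need only count the near indices with $\sigma_{[s]}\le\bar\sigma$ and $k_s\ge\bar k$.

Fix $z\in Z$. Let $s_1$ and $s_2$ be the first and last of these indices with $|\varphi_{[s]}-z|\le\kappa\sigma_{[s]}$, if there are any. It suffices to prove $s_2-s_1\le C\varepsilon^{-2}$.

For $s_1\le s\le s_2$, Lemma 3.3 gives $|\varphi_{[s]}-z|\le C\bar\sigma$. So for small $\bar\sigma$, $z$ is the point of $Z$ nearest to $\varphi_{[s]}$. Define

$$E_s=h_{[s]}+\frac{\varphi_{[s]}-z}{\sigma_{[s]}}.$$

Subtract $z$ from (3.9), divide by $\sigma_s^-$, and use $D_s\ge\sigma_{[s]}\varepsilon^2/C$. For $s_1\le s<s_2$ this gives

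$$E_{s+1}\le\frac{\sigma_{[s]}}{\sigma_s^-}\Big(E_s+\xi_s-\frac{\varepsilon^2}{C}\Big)+\zeta_s,\qquad\zeta_s=|\varphi_{[s+1]}-z|\Big(\frac1{\sigma_{[s+1]}}-\frac1{\sigma_s^-}\Big).\tag{3.10}$$

If $\zeta_s\ne0$, then $\sigma_k$ decreased at iteration $k_{s+1}$. By (3.5) and (AS5), $|\varphi_{[s+1]}-z|\le C\sigma_{[s+1]}^{2\alpha}$. Hence

$$\zeta_s\le C\int_{\sigma_{[s+1]}}^{\sigma_s^-}t^{2\alpha-2}\,dt.$$

These intervals lie in $(0,\bar\sigma]$ and do not overlap. As $\alpha>\frac12$, we obtain $\sum_{s_1\le s<s_2}\zeta_s\le C\bar\sigma^{2\alpha-1}$.

In case (i), the factor $\sigma_{[s]}/\sigma_s^-$ in (3.10) equals one.

In case (ii), choose $\bar k$ large and $\bar\sigma$ small, so that $\sum_{s_1\le s<s_2}(\xi_s+\zeta_s)\le h_0/2$. We have $E_{s_1}\le-h_0/2$. By induction on $s$, the bracket in (3.10) is negative. The factor in front of it is at least one, so it may be replaced by one.

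In both cases, $E_{s+1}\le E_s+\xi_s+\zeta_s-\varepsilon^2/C$. Since $|E_{s_1}|,|E_{s_2}|\le H+\kappa$, summation gives $s_2-s_1\le C\varepsilon^{-2}$. □

It remains to connect the assumptions with familiar conditions. Let $I(x)$ be the set of indices of the bounds active at $x$, and let $e_j$ be the coordinate vectors. A feasible point $x^*$ is *regular* if the columns of $A(x^*)$ and the vectors $e_j$, $j\in I(x^*)$, are linearly independent.

We say that the *constant rank condition* holds at $x^*$ if, for every $J\subseteq I(x^*)$, the matrix $(A(x),(e_j)_{j\in J})$ has constant rank near $x^*$. This is the condition of [16], applied here without requiring feasibility. It always holds for affine $c$. When no bound is active, it is the rank condition used in [9].

**Lemma 3.7.** *Assume (AS1) and (AS2). After enlarging $L$, the following hold.*

*(a) If $\|c_k\|\le C\omega_k$ for all $k$, then (AS3)–(AS5) hold, with $Z=\{0\}$ and $\alpha=1$.*

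*Suppose in addition that $c$ is $C^2$ near $\mathcal X$ and that the iterates lie in a compact set $\Omega\subseteq\mathcal X$. Let $\Gamma$ be the set of $\varphi$-stationary points in $\Omega$.*

*(b) If every point of $\Gamma$ is feasible and regular, then the hypothesis of (a) holds.*

*(c) If the constant rank condition holds at every point of $\Gamma$, then (AS4) holds.*

*(d) If $c$ is real analytic near $\mathcal X$, then (AS5) holds.*

**Proof.** Write $R=c(x+d)-r$, so that $\|R\|\le C\|d\|^2$. The left side of (AS4) is $r^TR+\frac12\|R\|^2$.

(a) Since $\|r\|\le\|c_k\|\le C\omega_k$, (AS3) holds, and $r^TR\le C\omega_k\|d\|^2\le C(\omega_k^2+\|d\|^4)$. Also $\varphi_k\le C\omega_k^2\le CV_k$.

For the other parts, constants may depend on $c$ and $\Omega$. The function $\omega$ is continuous, and so is bounded away from zero on $\Omega$ outside any neighbourhood of $\Gamma$. By compactness, it suffices to argue near a point $x^*\in\Gamma$. For $x\in\mathcal X$ near $x^*$, write $v=v(x)$ and $r=c+A^Tv$. Optimality of $v$ gives

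$$Ar+v+\mu=0,\qquad\mu\in N_{\mathcal X}(x+v),\qquad\mu_j=0\ \text{ for }j\notin I(x^*).\tag{3.11}$$

(b) Linear independence and (3.11) give $\|r\|\le C\omega$. Hence $\|c\|\le C\omega$.

(c) We may assume that $d$ is small, since otherwise the term $\|d\|^4$ suffices. Put $w=d-v$. Then $A^Tw=0$, and $\mu_jw_j\le0$ for every $j$. So (3.11) gives

$$\sum_j|\mu_j||w_j|=v^Tw\le\omega\|w\|.\tag{3.12}$$

For $J\subseteq I(x^*)$, let $F_J(x)=(c(x),x_J)$ and

$$S_J=\{(r',\mu')\mid A(x)r'+\mu'=0,\ \mu'_j=0\text{ for }j\notin J\}.$$

By the rank theorem, $F_J$ maps a small neighbourhood of $x^*$ onto a $C^2$ manifold. Its normal space at $F_J(x)$ consists of the vectors $(r',\mu'_J)$ with $(r',\mu')\in S_J$. A chord of such a manifold has a normal component of second order in its length. Thus, for $y=(r',\mu')\in S_J$,

$$|r'^TR|=\big|(r',\mu'_J)^T\big(F_J(x+d)-F_J(x)\big)\big|\le C\|y\|\big(\omega^2+\|d\|^4+\|w_J\|^2\big).\tag{3.13}$$

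Order $I(x^*)=\{j_1,\dots,j_p\}$ by nonincreasing $|\mu_j|$. Let $J_i=\{j_1,\dots,j_i\}$ for $0\le i\le p$, and put $\mu_{j_{p+1}}=0$. Let $\mu^i$ be $\mu$ with the entries outside $J_i$ set to zero, and let $y_i$ be the projection of $(r,\mu^i)$ onto $S_{J_i}$.

Constant rank keeps the nonzero singular values of the matrices defining $S_{J_i}$ away from zero. By (3.11),

$$\|y_i-(r,\mu^i)\|\le C\|Ar+\mu^i\|\le C(\omega+|\mu_{j_{i+1}}|).$$

Hence $y_i-y_{i-1}\in S_{J_i}$ has norm at most $C(\omega+|\mu_{j_i}|)$. Also $\|y_0\|\le C$ and $\|(r,\mu)-y_p\|\le C\omega$.

Apply (3.13) to $y_0$ and to each difference $y_i-y_{i-1}$, and use $|\mu_{j_i}|\,\|w_{J_i}\|^2\le\sum_j|\mu_j|w_j^2$. This gives

$$r^TR\le C\Big(\omega^2+\|d\|^4+\omega\|d\|^2+\omega\|w\|^2+\sum_j|\mu_j|w_j^2\Big).$$

By (3.12) the last sum is at most $\omega\|w\|^2$. Since $\|w\|\le\|d\|+\omega$, the right side is at most $C(\omega^2+\|d\|^4)$.

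(d) We use the Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain [4, Theorem 3.1]. Applied to $\varphi$ plus the indicator function of $\mathcal X$, it gives $\vartheta\in[\frac12,1)$ such that

$$|\varphi(y)-\varphi(x^*)|^\vartheta\le C\operatorname{dist}\big(0,\nabla\varphi(y)+N_{\mathcal X}(y)\big)$$

for $y\in\mathcal X$ near $x^*$. At $y=x+v$, the right side is at most $C\omega$ by (3.11). Also $|\varphi(x)-\varphi(y)|\le V(x)+C\omega^2$. As $\omega^2\le V(x)$, we obtain

$$|\varphi(x)-\varphi(x^*)|\le CV(x)^{1/(2\vartheta)}.$$

Cover $\Gamma$ by finitely many such neighbourhoods. Let $Z$ consist of $0$ and the values of $\varphi$ at their centres, and let $\alpha$ be the smallest exponent that occurs. □

Combining these results gives the following statement.

**Theorem 3.8.** *Let $f$ and $c$ be $C^2$ near $\mathcal X$. Suppose that the iterates lie in a compact set $\Omega$ and that (AS2) holds. Suppose also that either*

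*(a) every $\varphi$-stationary point in $\Omega$ is feasible and regular; or*

*(b) $c$ is real analytic, the constant rank condition holds at every $\varphi$-stationary point in $\Omega$, and (AS3) holds.*

*Then an $\varepsilon$-point is reached in $O(\varepsilon^{-4})$ iterations if $\tau=0$, and in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations if $\tau=1$. For $\tau=1$, the bound is $O(\varepsilon^{-2})$ in cases (i) and (ii) of Theorem 3.6.*

In case (a) the multipliers are arbitrary, subject to being bounded. In case (b) the problem need not be feasible.

## 4. Worst-case examples

We fix the parameters of the algorithm, take $\varepsilon$ small, and put $\delta=2\varepsilon$. Both examples have $x=(p,y)\in\mathbb R^2$, $\lambda_k=0$, and

$$c(p,y)=y-G(p),\qquad f(p,y)=F(p)-c(p,y).$$

As in [7], we prescribe values and slopes at the iterates and then interpolate. Between consecutive nodes we blend the two tangent lines by a fixed smooth step function, rescaled to the interval. If the interval has length $t\le1$, the values differ by $O(t^2)$ and the slopes are $O(t)$, then the first two derivatives of the interpolant are $O(1)$. We add a node one unit to the left of the first, with the same value and zero slope. The functions are continued as constants outside the nodes.

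At all iterates $G'=0$. At the last iterate $F'=0$, and at all the others $F'=-\delta$. Thus, before the last iterate,

$$A_k=(0,1)^T,\qquad g_k=(-\delta,-1)^T,\qquad v(x_k)=(0,-c_k/2)^T,\qquad\chi_k=\delta>\varepsilon.$$

In both examples $\|c_k\|=2\omega_k$, and the last iterate is an $\varepsilon$-point. By Lemma 3.7(a), the runs satisfy (AS1)–(AS5) with constants independent of $\varepsilon$.

**Theorem 4.1.** *Let $\tau=0$, with any $M$ and $N$. For every small $\varepsilon$ there is such a problem for which, with $B_k=I$, we have $K(\varepsilon)=\lceil(2\varepsilon)^{-4}\rceil$.*

**Proof.** Let $\mathcal X=\mathbb R^2$. For $0\le k\le\lceil\delta^{-4}\rceil$, prescribe

$$x_k=\big(k\delta,\ \delta^2-\tfrac12k\delta^2\big),\qquad G(k\delta)=-\tfrac12k\delta^2,\qquad F(k\delta)=-\tfrac12k\delta^4.$$

Then $c_k=\delta^2$ and $|f_k|\le2$. The first trial step is $d=(\delta,-\delta^2/2)=x_{k+1}-x_k$. For this step,

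$$\Psi_k(d)=\tfrac18\delta^4,\qquad V_k=\tfrac38\delta^4,\qquad\mathrm{pred}=\tfrac18(3-4\theta)\delta^4.$$

Rule (2.3) gives $\theta^{\sup}=3/8$, so $\theta_k=3/8$ for all $k$. Hence $\mathrm{pred}=\mathrm{ared}=3\delta^4/16$, and the step is accepted. □

In this run every ratio $\rho_2$ equals one and the weight never changes. The delay arises because the normal step cancels the tangential decrease of order $\varepsilon^2$. The original rule then asks only for a reduction of order $\varepsilon^4$.

**Theorem 4.2.** *Let $\tau=1$ and $M\ge1$, without restarts, and let $N$ be arbitrary. For every small $\varepsilon$ there is such a problem, and a run with positive definite $B_k$ and $\|B_k\|\le1$, for which*

$$K(\varepsilon)\ge\varepsilon^{-2}\log(1/\varepsilon)/C.$$

*If $f$ is replaced by $f-5$, every run on the same problem with $\lambda_k=0$ and $\|B_k\|\le1$ satisfies $K(\varepsilon)\le C\varepsilon^{-2}$.*

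**Proof.** Let $\mathcal X=\mathbb R\times[-1,1]$, and put

$$b=\min\{1,\Delta_{\min}\},\qquad\beta_j=b\,64^{-j-1},\qquad J=\lfloor\log_{64}(b/\delta)\rfloor,\qquad Q=\lceil\delta^{-2}\rceil.$$

Assume that $\delta\le\min\{b,1/4\}$ and $M(1+N)\delta\le1$. In particular $Q\ge M$.

The run starts at the origin and has stages $j=0,\dots,J-1$, in each of which $\beta_j\ge\delta$. Stage $j$ starts at a point with $c=0$ and $F=4$. We show by induction that the running minimum $\sigma$ of the weights at that moment satisfies $\sigma\ge12\beta_j$. This is true for $j=0$, where $\sigma=1$. At each new iterate we prescribe $c$, which determines the value of $G$.

*Descent.* Take $Q$ iterations with $B_k=I$. The step is $(\delta,0)$. We keep $c=0$ and lower $F$ by $\delta^2/2$ at each step. Then $\theta^{\sup}=1$ and $\mathrm{ared}=\mathrm{pred}=\theta\delta^2/2$, so all these steps are accepted. At the end, $3\le F\le4$.

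*Leaving the constraint.* Take $B_k=\operatorname{diag}(\delta/b,1)$. The step is $(b,0)$, with $\theta^{\sup}=1$ and $\mathrm{pred}=\theta\delta b/2$. At the new point we lower $F$ by $1$ and set $c=\beta_j$. Then

$$\mathrm{ared}\ge\theta-\beta_j^2/2\ge\theta/2\ge\mathrm{pred},$$

so the step is accepted. Up to this point in the stage, all weights lie in $[\sigma,(1+N)\sigma]$.

*Return to the top.* Keep the same matrix, and call this iteration $k$. The step is $(b,-\beta_j/2)$, and

$$V_k=\tfrac38\beta_j^2,\qquad U=\tfrac12\beta_j+\tfrac18\beta_j^2,\qquad T=\tfrac12\delta b.$$

Consequently

$$\theta^{\sup}=\frac{3\beta_j^2/8}{\beta_j+\beta_j^2-\delta b/2}\in\Big[\tfrac3{16}\beta_j,\ \tfrac34\beta_j\Big].$$

It follows that $\theta_k=\theta^{\sup}$ and $12\beta_{j+1}\le\theta_k\le\sigma/16$. At the trial point we set $c=0$ and $F=4$.

Since $P_{i(k)}\ge P_{k-1}\ge3\sigma$, the numerator of $\rho_1$ is at least $3\sigma-4\theta_k>2\sigma$. Since $T\le U$, we have $\mathrm{pred}\le V_k\le\sigma/2$. The preceding $M$ predicted reductions sum to at most $M(1+N)\sigma\delta/2\le\sigma/2$. So $\rho_1>2$, the step is accepted, and the induction is complete.

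The coordinate $y$ changes only in the last step of each stage, so $|y_k|\le1/64$ and $|G|\le1/16$. The bounds on $y$ are therefore inactive. The run has $J(Q+2)$ iterations, which proves the lower bound.

For the second assertion, take any $x\in\mathcal X$. The step $(0,-c/2)$ stays in $\mathcal X$, so

$$c^2/4\le V(x)\le|c|\,\|A\|\,\omega(x).$$

Thus $|c|\le C\omega$ on all of $\mathcal X$, and Lemma 3.7(a) applies to every run. The interpolant satisfies $F\le4+\delta\le17/4$. For the objective $f-5$, therefore,

$$h=F-5-c-\tfrac12c^2\le-\tfrac14.$$

Theorem 3.6(ii) now gives $K(\varepsilon)\le C\varepsilon^{-2}$. □

The first $Q$ iterations of this run do not depend on $M$, on restarts, or on the additive constant. Hence the bound $C\varepsilon^{-2}$ in Theorem 3.6 is also attained in order, in both cases (i) and (ii).

## 5. Discussions

A vanishing objective weight does not by itself raise the order of complexity, even on infeasible problems, under the assumptions of Section 3. The weight is reduced only where the predicted decrease of infeasibility is already small, and the total effect of these reductions is finite. The two losses have other causes. The original rule lets the tangential decrease be cancelled, and the memory compares merit values formed with different weights. Using $\tau=1$ and restarting the memory removes both losses without any extra evaluations per trial.

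Some restriction such as (AS3) is needed on infeasible problems. At an infeasible $\varphi$-stationary iterate, any update with $c_k^T\delta\lambda>T$ forces $\theta=0$, and the weight can never recover.

Our bounds count iterations, and hence derivative evaluations. The proof of Lemma 3.2 keeps all trial radii above $\varepsilon^2/C$, so the number of function evaluations is larger by at most a factor $O(1+\log(1/\varepsilon))$.

The lower bounds concern the class defined by (AS1)–(AS5). As in [7], the examples depend on $\varepsilon$, and their iterates travel a distance that grows with $1/\varepsilon$. They use zero multiplier estimates, and the matrices in Theorem 4.2 are not uniformly positive definite. We do not claim the same lower bounds for a fixed analytic problem, or for the implementation in [9], which uses BFGS matrices and the multipliers of the quadratic subproblem.

## References

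[1] A.S. Berahas, F.E. Curtis, M.J. O'Neill, D.P. Robinson, A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians, arXiv:2106.13015.

[2] A.S. Berahas, J. Shi, B. Zhou, Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians, arXiv:2503.06702.

[3] E.G. Birgin, J.M. Martínez, L.F. Prudente, Optimality properties of an augmented Lagrangian method on infeasible problems, Comput. Optim. Appl. 60 (2015) 609–631.

[4] J. Bolte, A. Daniilidis, A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205–1223.

[5] R.H. Byrd, F.E. Curtis, J. Nocedal, An inexact SQP method for equality constrained optimization, SIAM J. Optim. 19 (2008) 351–369.

[6] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, On the complexity of finding stationary points in nonconvex simple bilevel optimization, preprint, 2025.

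[7] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

[8] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, SIAM J. Optim. 21 (2011) 1721–1739.

[9] Z. Chen, X. Zhang, A nonmonotone trust-region algorithm with nonmonotone penalty parameters for constrained optimization, J. Comput. Appl. Math. 172 (2004) 7–39.

[10] F.E. Curtis, M.J. O'Neill, D.P. Robinson, Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization, arXiv:2112.14799.

[11] Y.-H. Dai, L. Zhang, Optimization with least constraint violation, CSIAM Trans. Appl. Math. 2 (2021) 551–584.

[12] J.E. Dennis, M. El-Alem, M.C. Maciel, A global convergence theory for general trust-region-based algorithms for equality constrained optimization, SIAM J. Optim. 7 (1997) 177–207.

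[13] W. Fu, Z. Chen, A globally convergent SQP-type method with least constraint violation for nonlinear semidefinite programming, arXiv:2302.04567.

[14] F.A.M. Gomes, M.C. Maciel, J.M. Martínez, Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters, Math. Program. 84 (1999) 161–200.

[15] F. Goyens, G.N. Grapiglia, Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134.

[16] L. Minchenko, S. Stakhovski, On relaxed constant rank regularity condition in mathematical programming, Optimization 60 (2011) 429–440.

[17] M.J. O'Neill, A. Tang, Complexity of an inexact stochastic SQP algorithm for equality constrained optimization, arXiv:2604.14351.

[18] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, Math. Program. 77 (1997) 69–94.
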